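# The Price of Pausing Policy Learning in Non-stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a changing environment can rarely afford to deploy a new policy after every episode. We determine what holding the policy costs in episodic Markov decision processes whose $T$ episodes form an unknown number $L$ of stationary segments. Suppose an agent has regret $B\ge\sqrt T$ and makes $M$ policy updates when nothing changes. Up to logarithms and a polynomial in the size of the process, its best possible dynamic regret under $L$ segments is
$$
B+\sqrt{LT}+\min\Big\{\frac{LT}{B},\;T\Big(\frac{L}{MB^2}\Big)^{1/3}\Big\}.
$$
One algorithm attains this bound for all $L$ at once with $\widetilde O(M+L)$ updates, without separation or reachability assumptions. It follows that $\widetilde\Theta(\sqrt T+L)$ updates are necessary and sufficient for the optimal regret $\widetilde O(\sqrt{LT})$. Agents that schedule their updates in advance, or that deploy deterministic policies, need $\widetilde\Omega(\sqrt{LT})$ updates. For a budget $M\le\sqrt T$, the unavoidable factor lost in regret is $(\sqrt T/M)^{1/7}$.

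## 1 Introduction

In deployed reinforcement learning (RL), collecting an episode is routine, while changing the policy requires computation, validation and rollout. The environment keeps changing in the meantime. Lee, Jin, Lavaei and Sojoudi (2024) asked how an agent should divide its time between updating and holding its policy. They fix a schedule before the first episode and show that a positive hold duration minimizes an upper bound on the dynamic regret.

An upper bound for one algorithm does not tell us how often an agent must update. Pausing cannot lower the minimax regret, since an unrestricted agent is free to leave its policy unchanged. The underlying question is therefore how much pausing is free, and what further pausing costs. We answer it for abrupt changes, for every update budget.

Consider a recommendation system that holds a policy showing a less popular item with small probability $p$. If that item becomes the favorite for much longer than $1/p$ episodes, the system notices and updates. The difficult case is many shorter surges, balanced by dips. No single surge is visible, and the item's average reward does not move. The only trace is a weak correlation between observations that are close in time. The system can strengthen this trace by raising $p$ for a while, but doing so spends both regret and updates. The formula in the abstract is the resulting exchange rate.

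Section 3 formulates the problem. Section 4 presents an algorithm with two independent parts: a *learner* that rarely changes its model, and an *auditor* that measures how stale this model is. The auditor obtains evidence that many changes have occurred without locating any of them. Subsection 5.1 bounds the regret (Theorem 5.4), and Subsection 5.2 gives a matching lower bound for all agents (Theorem 5.5). Subsection 5.3 derives the optimal number of updates. All proofs are in Appendix A.

### Notations

We write $[n]=\{1,\dots,n\}$. The letters $c,C,C_0,C_1$ denote positive universal constants. For a process with $S$ states, $A$ actions and horizon $H$, let
$$
d=HSA,\qquad J=\lfloor\log_2T\rfloor+1,\qquad \iota=\lceil10\log(4dT)\rceil .
$$
The notations $\lesssim$, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide a fixed polynomial in $d$ and $\iota$.

## 2 Related works

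### Limited policy updates

Lee et al. (2023, 2024) study the tempo of learning under drift. Musavi and Ornik (2026) and Musavi et al. (2026) bound the regret of intermittent replanning when drift bounds are known. In stationary RL, a number of updates logarithmic in $T$ suffices (Jaksch et al., 2010; Bai et al., 2019), and even a doubly logarithmic number (Qiao et al., 2022). Our learner uses the count-doubling rule of Jaksch et al.

### Non-stationary RL

The closest algorithms are those that attain $\widetilde O(\sqrt{LT})$ without knowing $L$ (Auer et al., 2019; Chen et al., 2019; Wei and Luo, 2021; Suk and Kpotufe, 2022). They start exploratory replays at random times, an idea that our auditor inherits. Their schedules start about $\sqrt n$ replays in $n$ episodes between restarts, hence about $\sqrt{LT}$ in the worst case. Forced exploration with a change detector attains the same regret when changes are well separated (Besson et al., 2022), and in MDPs under an additional reachability condition (Gerogiannis et al., 2026).

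Garivier and Moulines (2011) showed that stationary regret $B$ forces regret of order $T/B$ under one temporary change. Zhang (2026) sharpens this trade-off for a single improvement. Neither result involves the number of updates. To our knowledge, the optimal number of updates for unknown $L$ was not known, even for two-armed bandits.

### Tools

Our exploration policies are a variant of the inverse-gap-weighted policy cover of Foster et al. (2021). The audit statistic and the second-moment method in our lower bound come from nonparametric testing (Ingster and Suslina, 2003).

## 3 Problem Statement

**Time-elapsing MDP.** Episode $t\in[T]$ takes place in an MDP $\mathcal M_t$ with a fixed initial state and rewards in $[0,1]$. The sequence $(\mathcal M_t)$ is fixed in advance and is unknown to the agent.

Let $\mathcal X$ be the set of the $d$ triples $x=(h,s,a)$ of a step, a state and an action. Let $\theta_t(x)=(R_t(x),P_t(\cdot\mid x))\in\mathbb R^{S+1}$ collect the mean reward and the transition probabilities. On visiting $x$, the agent observes a vector $o$ consisting of the reward and the indicator vector of the next state. Its conditional mean is $\theta_t(x)$. The number of *segments* is
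$$
L=1+\#\{t<T:\mathcal M_{t+1}\ne\mathcal M_t\}.
$$

**Policies and updates.** A policy is a finite mixture of randomized Markov policies. One component is drawn afresh in each episode, and the agent sees which. In a bandit problem, this is an ordinary stochastic policy. The agent chooses $\pi_t$ from its past observations and private randomness. The number of updates is
$$
N(T)=\#\{t<T:\pi_{t+1}\ne\pi_t\}.
$$
As in Lee et al. (2024), data collection continues while the policy is held.

**Dynamic regret.** Let $V_t^\pi$ be the expected return of $\pi$ in $\mathcal M_t$, with any fixed discount factor in $(0,1]$. Let $V_t^*=\max_\pi V_t^\pi$. The dynamic regret is
$$
\mathfrak R(T)=\sum_{t=1}^T(V_t^*-V_t^{\pi_t}).
$$

**Budgets.** The designer chooses a regret budget $B\in[\sqrt T,T]$ and an update budget $M\in[1,T]$ for the case in which nothing changes. Neither choice requires knowledge of $L$.

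**Definition 3.1 (Price of pausing).**
$$
\Phi(L)=\min\Big\{\frac{LT}{B},\;T\Big(\frac{L}{MB^2}\Big)^{1/3}\Big\}.
$$

## 4 Method

The algorithm runs in *stages*. Each stage has a *tempo* $\tau\in[1,\sqrt T]$, and a smaller tempo means more exploration. The *levels* of the stage are the numbers $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon\ge1/\tau$. Set
$$
p_\varepsilon=\frac1{dJ\tau\varepsilon},\qquad g=\frac T{\tau^2},
$$
and let $W$ be the least power of two that is at least $T/\min\{M,\tau\}$.

**Policy cover.** The agent holds a model $\hat\theta$ with values $\hat V$ and an optimal Markov policy $\hat\pi$. Let $\hat\Delta(\pi)=(\hat V^*-\hat V^\pi)/H\in[0,1]$. Let $\hat q^\pi(x)$ and $q_t^\pi(x)$ be the probabilities of visiting $x$ in the model and in $\mathcal M_t$. For each level $\varepsilon$ and each $x\in\mathcal X$, choose
$$
\pi_{\varepsilon,x}\in\arg\max\{\hat q^\pi(x):\pi\text{ Markov},\ \hat\Delta(\pi)\le\varepsilon\}.
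$$
This is a linear program over occupancy measures.

**Streams.** A *stream* is a tuple $\sigma=(\varepsilon,x,y,i)$ with $y\in\mathcal X$ and $i\in[S+1]$. An episode that runs the component $\pi_{\varepsilon,x}$ is a *sample* of this stream. After it, the agent draws a sign $\xi\in\{-1,1\}$ with mean $\mathbf 1\{y\text{ was visited}\}(o_i-\hat\theta_i(y))$, where $o$ is the observation at $y$. Before the episode is played, the mean of this sign is
$$
z_t=q_t^{\pi_{\varepsilon,x}}(y)\big(\theta_{t,i}(y)-\hat\theta_i(y)\big).
$$
We call the stream *stale* at $t$ if $|z_t|\ge\kappa\varepsilon$, where $\kappa=1/(12Hd^2(S+1))$. Only stale streams can make the held policy much worse than the model predicts.

**Proposition 4.1 (Regret of a held policy).** *For every Markov policy $\pi$,*
$$
\frac{V_t^*-V_t^\pi}{H}\le\frac32\hat\Delta(\pi)+\frac1\tau+\sum_\sigma\varepsilon(\sigma)\,\mathbf 1\{\sigma\text{ is stale at }t\}.
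$$

**Deployed policy.** A fair coin assigns each episode to the learner or to the auditor.

- In a learner episode, each $\pi_{\varepsilon,x}$ is run with probability $p_\varepsilon$.
- In an audit episode, each $\pi_{\varepsilon,x}$ is run with probability $\omega_\varepsilon p_\varepsilon$, where $\omega_\varepsilon\in[1,\tau\varepsilon]$ is the current *multiplier*.

The remaining probability goes to $\hat\pi$. This defines a mixture because $\omega_\varepsilon p_\varepsilon\le1/(dJ)$ and there are at most $J$ levels. The mixture changes only when the model, a multiplier or the stage changes.

**Learner.** The learner uses only the learner episodes in which some $\pi_{\varepsilon,x}$ is run. It works in *phases*. At the start of a phase, let $n(y)$ be the number of stored visits to $y$. It sets $\hat\theta(y)$ to their mean observation, or to a fixed valid default if $n(y)=0$. The phase ends when either event below occurs, with priority to the reset.

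- *Refit:* some $y$ has been visited $\max\{1,n(y)\}$ times during the phase. The data are kept.
- *Reset:* for some stream and some $k$, there are $k$ consecutive learner signs of this phase with $|\sum\xi|>4\iota\sqrt k$. All of the learner's data are discarded.

**Auditor.** Number the audit episodes of the stage consecutively. For each level $\varepsilon$, cut this sequence into *windows* of length $W/\varepsilon$. For each window, draw an independent uniform $u\in(0,1)$ and use the multiplier $\omega_\varepsilon=\min\{1/u,\tau\varepsilon\}$. Thus
$$
\mathbb P(\omega_\varepsilon\ge r)=1/r\quad(1\le r\le\tau\varepsilon),\qquad \mathbb E\,\omega_\varepsilon\le1+\log T. \tag{1}
$$

A *test* consists of a stream, an interval $I$ of audit episodes within one window of its level, and a divisor $\ell$ of $|I|$. Cut $I$ into blocks of length $\ell$, and let $n_b$ be the number of signs of the stream in block $b$. Define
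$$
U=\sum_b\Big[\Big(\sum_{\xi\text{ in }b}\xi\Big)^2-n_b\Big],\qquad F^2=\sum_bn_b(n_b-1),\qquad \nu=\max_bn_b .
$$
The test is performed when $I$ ends, and it raises an *alarm* if
$$
U>2\nu g+C_0\iota F. \tag{2}
$$
The constant $C_0$ is fixed in the proof of Lemma 5.2. Windows and tests continue across the learner's phases.

> **Algorithm 1: Hold and Audit**
>
> **Input:** $T,B,M$. **Init:** $\tau=T/B$.
>
> 1. Start a stage with tempo $\tau$, no data and fresh multipliers.
> 2. Play one episode with the deployed mixture.
> 3. After a learner episode, refit or reset if required.
> 4. After an audit episode, perform the tests that end there, and redraw the multipliers of the windows that end there.
> 5. If there is an alarm and $\tau\ge2$, halve $\tau$ and go to 1. Otherwise go to 2.

The running time is polynomial in $d$ and $T$.

## 5 Theoretical Analysis

### 5.1 Regret analysis

The next three lemmas concern one stage, conditionally on the history before it. For the analysis, we continue the stage until time $T$ regardless of alarms. A *piece* is a maximal interval on which both the phase and the MDP are constant. Every $z_t$ is constant on each piece.

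**Lemma 5.1 (Learner).** *With probability at least $1-T^{-3}$, the number of pieces is $\lesssim L$. Moreover, every stream at level $\varepsilon$ satisfies*
$$
p_\varepsilon\,\mathbb E\sum_tz_t^2\lesssim L,\qquad\text{and hence}\qquad\varepsilon\,\mathbb E\,\#\{t:\text{it is stale at }t\}\lesssim\tau L .
$$

Each piece can hide only a bounded amount of squared error from the learner. A large squared error in the audit is therefore evidence of many segments.

**Lemma 5.2 (Alarms require many segments).** *The probability of an alarm is $\lesssim L\tau^2/T$.*

**Lemma 5.3 (Staleness before an alarm).** *For a stream at level $\varepsilon$, let $D$ be the number of episodes, up to and including the first alarm, at which it is stale. If there is no alarm, count until time $T$. Then*
$$
\varepsilon\,\mathbb E D\lesssim\frac T\tau+\sqrt{LT}+(\tau^2WL)^{1/3}.
$$

Combining these lemmas with Proposition 4.1 gives the upper bound.

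**Theorem 5.4 (Dynamic regret and updates).** *For all $B\in[\sqrt T,T]$ and $M\in[1,T]$, and every environment with $L$ segments, Algorithm 1 satisfies*
$$
\mathbb E\,\mathfrak R(T)\lesssim B+\sqrt{LT}+\Phi(L).
$$
*It also satisfies $N(T)\lesssim M+L$, both in expectation and with probability at least $1-1/T$.*

### 5.2 Lower bounds

The lower bounds use two-armed bandits. These embed in any larger MDP by duplicating arm 1 and giving no reward after the first step. Let $\mathcal M^0$ be the stationary bandit in which arm 1 pays $3/4$ and arm 2 pays a Bernoulli$(1/2)$ reward.

**Theorem 5.5 (The price is unavoidable).** *Let $B\in[\sqrt T,T]$ and $M\in[1,T]$. Suppose an agent satisfies $\mathbb E\,\mathfrak R(T)\le B$ and $\mathbb E N(T)\le M$ on $\mathcal M^0$. For every $L\in[T]$, there is a bandit with at most $L$ segments on which*
$$
\mathbb E\,\mathfrak R(T)\ge c\big(\sqrt{LT}+\Phi(L)\big).
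$$

The two theorems describe the whole frontier. Given any agent, let $B$ be its worst-case stationary regret, raised to $\sqrt T$ if necessary, and let $M$ be one plus its worst-case expected number of stationary updates. Up to the hidden factors, Algorithm 1 with these inputs uses no more stationary updates, and its worst-case regret is no larger for any $L$.

Call an agent *prescheduled* if the times at which its policy may change are chosen, possibly at random, before the first episode. For such an agent, we count all these times as updates. The protocol of Lee et al. (2024) is prescheduled. Call an agent *deterministic* if each $\pi_t$ is a deterministic policy, which it may still select at random.

**Proposition 5.6 (Restricted agents and unavoidable updates).**

1. *Let $1\le L\le M\le T/5$. Suppose a prescheduled or deterministic agent makes at most $M$ expected updates on every bandit with at most $2L+1$ segments. Then its expected regret on one of them is at least $LT/(80M)$.*
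2. *For every $L\in[T]$, there is a bandit with $L$ segments on which every agent satisfies $\mathbb E\,\mathfrak R(T)\ge(\lfloor L/2\rfloor-\mathbb EN(T))\lfloor T/L\rfloor$.*

### 5.3 Theoretical insight

**Corollary 5.7 (Seventh-root law).** *Let $1\le M\le\sqrt T$ and $\rho=(\sqrt T/M)^{1/7}$. With $B=\rho\sqrt T$, Algorithm 1 has expected regret $\widetilde O(\rho\sqrt{LT})$ and makes $\widetilde O(M+L)$ updates, for all $L$.*

*Conversely, suppose an agent has expected regret at most $\rho'\sqrt{LT}$ for all $L$, where $\rho'\ge1$. If it makes at most $M$ expected updates on $\mathcal M^0$, then $\rho'\ge c\rho$.*

Taking $M=\sqrt T$ gives the optimal regret with $\widetilde O(\sqrt T+L)$ updates. Both terms are necessary. The term $\sqrt T$ is needed by the converse, even when nothing changes. The term $L$ is needed by Proposition 5.6(2) whenever the regret bound is below a small constant times $T$. By Proposition 5.6(1), prescheduled and deterministic agents need $\widetilde\Omega(\sqrt{LT})$ updates for the same regret, even if they know $L$.

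The table evaluates Theorem 5.4 at several budgets, omitting hidden factors.

| $B$ | $M$ | Regret | Updates |
|---|---|---|---|
| $\sqrt T$ | $\sqrt T$ | $\sqrt{LT}$ | $\sqrt T+L$ |
| $\sqrt T$ | $1$ | $\min\{L\sqrt T,\ L^{1/3}T^{2/3}\}$ | $L$ |
| $T^{4/7}$ | $1$ | at most $\sqrt L\,T^{4/7}$ | $L$ |
| $T^{2/3}$ | $1$ | $T^{2/3}+\sqrt{LT}$ | $L$ |
| $\sqrt{LT}$, with $L$ known | $1$ | $\sqrt{LT}$ | $L$ |

The last row shows that the extra $\sqrt T$ updates are caused entirely by not knowing $L$. The fourth row shows that one agent is optimal in both regret and updates for all $L\ge T^{1/3}$.

## 6 Conclusion

We have characterized the trade-off between stationary regret, dynamic regret and policy updates under abrupt changes. An agent can hold its policy in all but $\widetilde O(\sqrt T+L)$ episodes at no cost in the regret rate. To do so, it must hold a stochastic policy and let the data trigger updates. Further pausing has the price $\Phi(L)$.

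The bounds match in $T$, $L$, $B$ and $M$. The polynomial dependence on $S$, $A$ and $H$ is not optimized and is worse than that of algorithms with unrestricted updates. Its sharp form, and the frontier under function approximation, remain open.

## A Proofs

There are at most $2Jd^3$ streams, and $e^{-\iota}\le(4dT)^{-10}$. These two facts justify the union bounds below.

### Proof of Proposition 4.1

Let $\delta(x)=\|\theta_t(x)-\hat\theta(x)\|_1\le3$, and define
$$
e(\pi)=\sum_xq_t^\pi(x)\delta(x),\qquad \hat e(\pi)=\sum_x\hat q^\pi(x)\delta(x).
$$
Telescoping the Bellman equation of $\mathcal M_t$ along a trajectory of the model gives $|V_t^\pi-\hat V^\pi|\le H\hat e(\pi)$.

The two occupancy distributions agree at the first step. From step $h$ to step $h+1$, their $\ell_1$ distance grows by at most the sum of $q_t^\pi(x)\delta(x)$ over the triples $x$ of step $h$. This distance is therefore at most $e(\pi)$ at every step, so
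$$
\hat e(\pi)\le e(\pi)+3(H-1)e(\pi)\le3He(\pi).
$$

If a stream at level $1$ is stale, the claim is trivial. Otherwise, let $\varepsilon_*$ be the smallest level such that no stream at a level $\varepsilon\ge\varepsilon_*$ is stale. Either $\varepsilon_*$ is the lowest level, which is below $2/\tau$, or a stream at level $\varepsilon_*/2$ is stale. In both cases, $\varepsilon_*/2$ is at most the sum of the last two terms in the claim.

Fix a level $\varepsilon\ge\varepsilon_*$. The quantity $e(\pi_{\varepsilon,x})$ is the sum of $|z_t|$ over $d(S+1)$ streams, none of which is stale. If $\hat\Delta(\pi)\le\varepsilon$, the definition of the cover gives
$$
\hat e(\pi)\le\sum_x\hat q^{\pi_{\varepsilon,x}}(x)\delta(x)\le\sum_x\hat e(\pi_{\varepsilon,x})\le3Hd^2(S+1)\kappa\varepsilon=\varepsilon/4 .
$$
For an arbitrary Markov policy $\pi$, apply this at the smallest level that is at least $\max\{\varepsilon_*,\hat\Delta(\pi)\}$. This yields $\hat e(\pi)\le\varepsilon_*/4+\hat\Delta(\pi)/2$. With $\pi^*$ an optimal Markov policy of $\mathcal M_t$,
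$$
\frac{V_t^*-V_t^\pi}H\le\hat\Delta(\pi)-\hat\Delta(\pi^*)+\hat e(\pi^*)+\hat e(\pi)\le\frac32\hat\Delta(\pi)+\frac{\varepsilon_*}2 .\qquad\blacksquare
$$

### Proof of Lemma 5.1

By Lemma B.1(a,b) and a union bound, the following hold simultaneously with probability at least $1-T^{-3}$.

1. Any $k$ consecutive learner signs of a stream satisfy $|\sum(\xi-z_t)|\le\sqrt{2\iota k}$.
2. Any $k$ consecutive visits to $y$ recorded by the learner satisfy $|\sum(o_i-\theta_{t,i}(y))|\le\sqrt{\iota k}$ for all $i$.
3. Over any run of consecutive learner samples of $(\varepsilon,x,y,i)$, the sum of $q_t^{\pi_{\varepsilon,x}}(y)$ is at most twice the number of visits to $y$ in the run, plus $2\iota$.

We work on this event.

*Number of pieces.* Suppose the MDP has been constant since the last reset, or since the start of the stage if there was none. Consider $k$ consecutive learner signs of a stream in the current phase. They have a common mean $z$ and a common visit probability $q$.

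Put $n=\max\{1,n(y)\}$. Item 2 gives $(\theta_{t,i}(y)-\hat\theta_i(y))^2\le\iota/n$, which also holds trivially when $n(y)=0$. The phase contains at most $n$ visits to $y$, so item 3 gives
$$
kz^2\le kq\,\iota/n\le(2n+2\iota)\iota/n\le4\iota^2 .
$$
By item 1, $|\sum\xi|\le(2\iota+\sqrt{2\iota})\sqrt k\le4\iota\sqrt k$. Hence no reset occurs.

It follows that there are at most $L-1$ resets. Between resets there are at most $dJ$ refits, since each refit doubles a count or raises it from zero to one. The number of pieces is thus at most $L(dJ+2)$.

*Squared error.* Suppose a stream has $k\ge1$ learner samples in a piece, with mean $z$. The first $k-1$ of them caused no reset, so item 1 gives $(k-1)|z|\le6\iota\sqrt{k-1}$. Hence $kz^2\le37\iota^2$. Summing over pieces shows that the sum of $z_t^2$ over the learner samples of the stream is $\lesssim L$.

This sum never exceeds $T$, so the bound also holds in expectation. The value $z_t$ is determined before episode $t$, which is a learner sample of the stream with conditional probability $p_\varepsilon/2$. Therefore $p_\varepsilon\mathbb E\sum_tz_t^2\lesssim L$. The last claim follows because $z_t^2\ge\kappa^2\varepsilon^2$ at stale times. $\blacksquare$

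### Proof of Lemma 5.2

Let $\mathcal G$ be generated by the fair coins and by everything that happens in learner episodes. The pieces and all the values $z_t$ are $\mathcal G$-measurable. The learner uses neither multipliers nor audit data. Consequently:

- Given $\mathcal G$, the multipliers of different windows are independent with law (1).
- Given $\mathcal G$ and the multipliers, the audit episodes are independent.

Fix a test, and condition also on the components run in the audit episodes. Its signs form a vector $\xi=z+\zeta$, where $\zeta$ has independent centered coordinates. We have $U=\xi^\top\Gamma\xi$, where $\Gamma_{jk}=1$ if $j\ne k$ are samples in the same block, and $\Gamma_{jk}=0$ otherwise. Note that $\|\Gamma\|_{\mathrm F}=F$ and $\|\Gamma\|\le\min\{\nu,F\}$.

By Lemma B.1(a,c), with probability at least $1-4e^{-\iota}$,
$$
\begin{aligned}
U&=z^\top\Gamma z+2(\Gamma z)^\top\zeta+\zeta^\top\Gamma\zeta\\
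&\le\|\Gamma\|\,\|z\|_2^2+2\sqrt{2\iota}\,\|\Gamma\|\,\|z\|_2+C\iota F\\
&\le2\nu\|z\|_2^2+C_0\iota F,
\end{aligned}
$$
where $C_0=C+2$. Each stream has at most $T^3$ tests. Thus, outside an event of probability $T^{-3}$, an alarm implies that the sum of $z_t^2$ over all audit samples of some stream exceeds $g$.

For a stream at level $\varepsilon$, this sum has expectation
$$
\mathbb E[\omega_\varepsilon]\,\frac{p_\varepsilon}2\,\mathbb E\sum_tz_t^2\lesssim L
$$
by (1) and Lemma 5.1. Markov's inequality and a union bound over the streams give an alarm probability $\lesssim L/g$. $\blacksquare$

### Proof of Lemma 5.3

Whether the stream is stale at $t$, and whether an alarm has occurred before $t$, are determined before the fair coin of episode $t$. Hence $\mathbb ED=2\mathbb ED'$, where $D'$ counts only audit episodes.

Condition on $\mathcal G$. By Lemma 5.1, we may assume that the number $K$ of pieces satisfies $K\lesssim L$, since the exceptional event contributes at most $T^{-2}$.

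*Step 1: blocks.* Let $\lambda$ be the least power of two with
$$
\lambda\ge\max\big\{\sqrt{T/L},\ (\tau^2W/L^2)^{1/3}\big\}.
$$
Since $W\ge T/\tau\ge\sqrt T\ge\tau$, we have $\lambda\le W$. Put $\ell=\lambda/\varepsilon$, $\alpha=\kappa\varepsilon$ and $p=p_\varepsilon$.

If $\ell\alpha^2<4$, then $\varepsilon D\le\varepsilon T\le4T/(\kappa^2\lambda)\lesssim\sqrt{LT}$, and we are done. Assume from now on that $\ell\alpha^2\ge4$. In particular, $\ell\ge4$.

Cut the audit episodes into blocks of length $\ell$, setting aside a final incomplete block. These blocks respect the windows. Give a block the *score*

- $-1$ if $z_t$ is not constant on it;
- $+1$ if $z_t$ is constant on it and $|z_t|\ge\alpha$;
- $0$ otherwise.

At most $K$ blocks have score $-1$. For a large constant $C_1$, define
$$
n_0=\left\lceil\frac{C_1\iota}{p\ell\alpha^2}\Big(\sqrt{W/\lambda}+g+\frac g{p\ell}\Big)\right\rceil .
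$$

*Step 2: power of one test.* Let $I$ be an interval of whole blocks within a window, with total score $n\ge1$. Condition on the multipliers, and suppose that the multiplier $\omega$ of this window satisfies $\omega n\ge n_0$. We claim that the test $(I,\ell)$ of our stream raises an alarm with probability at least $1/2$.

Put $a=\omega p\le1$. Let $Z_t$ be the sign if audit episode $t$ samples the stream, and let $Z_t=0$ otherwise. These variables are independent, with $\mathbb EZ_t=az_t$ and $\mathbb EZ_t^2=a$. Moreover, $U=\sum_b\sum_{s\ne t\in b}Z_sZ_t$, where the inner sum is over ordered pairs. Define
$$
m_b=\sum_{t\in b}z_t,\qquad G=a^2\sum_bm_b^2,\qquad v=a\ell\sqrt{W/\lambda}.
$$
Then $a\ell\le v$ and $a^2\ell|I|\le v^2$.

Let $n_+$ and $n_-$ count the blocks of $I$ with scores $+1$ and $-1$, so that $n_+=n+n_-$. We have $G\ge a^2\ell^2\alpha^2n_+$, which implies both
$$
G\ge4a^2\ell n_-\qquad\text{and}\qquad G\ge a\ell\cdot p\ell\alpha^2n_0\ge C_1\iota\,(v+a\ell g+g). \tag{3}
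$$
On a constant block, $\sum_{t\in b}z_t^2=m_b^2/\ell$. On any other block, this sum is at most $\ell$. Hence
$$
\mathbb EU=G-a^2\sum_{t\in I}z_t^2\ge G-G/\ell-a^2\ell n_-\ge G/2 .
$$

Expand $U-\mathbb EU$ in the centered variables $Z_t-az_t$. Its linear and quadratic parts are uncorrelated, and
$$
\sum_{t\in b}(m_b-z_t)^2=(\ell-2)m_b^2+\sum_{t\in b}z_t^2\le\ell m_b^2+\ell .
$$
Using $4a\le\ell$, we obtain
$$
\operatorname{Var}U\le4a^3\sum_b(\ell m_b^2+\ell)+2a^2\ell|I|\le4vG+3v^2 .
$$
For large $C_1$, (3) and Chebyshev's inequality give $\mathbb P(U<G/4)\le1/8$.

Next, $\mathbb EF^2\le a^2\ell|I|\le v^2$, so $\mathbb P(F>4v)\le1/16$. Lemma B.1(b) gives $\mathbb P(\nu>2a\ell+\iota)\le Te^{-\iota}\le1/16$. Outside these three events, (3) implies
$$
U\ge G/4>2(2a\ell+\iota)g+4C_0\iota v\ge2\nu g+C_0\iota F
$$
when $C_1$ is large enough. This proves the claim.

*Step 3: combining windows.* Suppose the running score of the blocks reaches $4\iota n_0$, and consider the blocks up to the first time it does. Cut them into consecutive *trials*. A trial ends when its own score reaches $n_0$, in which case we call it *full*. It also ends when its window or the sequence of blocks ends. The trials are $\mathcal G$-measurable.

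If at least $2\iota$ trials are full, Step 2 applies to each of them, whatever the multipliers are. Their tests are independent given the multipliers. The probability that none raises an alarm is at most $2^{-2\iota}\le e^{-\iota}$.

Otherwise, the trials that are not full have total score at least $2\iota n_0$. They lie in distinct windows, and the number of windows is at most $\varepsilon T/W+1\le2\tau\varepsilon$. Those with score below $n_0/(\tau\varepsilon)$ therefore contribute at most $2n_0$ in total.

Each remaining trial has a score $n\in[n_0/(\tau\varepsilon),n_0)$. By (1) and Step 2, it raises an alarm with probability at least $n/(2n_0)$. These events are independent because the windows are distinct. The probability that none occurs is at most $\exp(-(2\iota-2)/2)=e^{1-\iota}$.

In both cases, except with probability $e^{1-\iota}$, an alarm occurs by the time the running score reaches $4\iota n_0$.

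*Step 4: counting stale episodes.* Up to that time, or up to $T$ if it never comes, at most $4\iota n_0+K$ blocks have score $+1$. Every other stale audit episode lies in a block of score $-1$ or in the final incomplete block. Thus, except with probability $e^{1-\iota}$,
$$
\varepsilon D'\le\lambda(4\iota n_0+2K+1).
$$
Since $p\ell=\lambda/(dJ\tau\varepsilon^2)$, $g=T/\tau^2$ and $\varepsilon\le1$, the right side is
$$
\lesssim\lambda L+\tau\sqrt{W/\lambda}+T/\tau+T/\lambda .
$$
By the choice of $\lambda$, this is $\lesssim T/\tau+\sqrt{LT}+(\tau^2WL)^{1/3}$. The exceptional event contributes at most $Te^{1-\iota}\le1$. $\blacksquare$

### Proof of Theorem 5.4

Let $\tau_j=2^{-j}T/B$ be the tempo of stage $j\ge0$. There are at most $J$ stages, and
$$
\Phi(L)=\min\{\tau_0L,\ (\tau_0^2TL/M)^{1/3}\}.
$$

Consider a stage with tempo $\tau$, continued until time $T$. By (1), the expected value of $\hat\Delta$ for the component run in any episode is at most
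$$
\sum_\varepsilon d\,\varepsilon p_\varepsilon\frac{1+\mathbb E\omega_\varepsilon}2\lesssim\frac1\tau .
$$
Sum Proposition 4.1 over the actual episodes of the stage, and apply Lemmas 5.1 and 5.3. If $\tau\ge2$, the conditional expected regret of the stage is
$$
\lesssim T/\tau+\sqrt{LT}+\min\{\tau L,\ (\tau^2WL)^{1/3}\}.
$$
If $\tau<2$, alarms are ignored, but Lemma 5.1 alone gives the same bound because $\tau L\le2\sqrt{LT}$.

We have $W\le2T/M+2T/\tau$, and $(\tau TL)^{1/3}\le\sqrt{LT}$ because $\tau\le\sqrt T$. Since $\tau_j\le\tau_0$, the conditional expected regret of stage $j$ is
$$
\lesssim T/\tau_j+\sqrt{LT}+\Phi(L).
$$
For $j=0$, the first term equals $B$. By Lemma 5.2, stage $j\ge1$ is reached with probability
$$
\lesssim\min\{1,L\tau_j^2/T\}\le\tau_j\sqrt{L/T}.
$$
Its term $T/\tau_j$ therefore contributes $\lesssim\sqrt{LT}$ in expectation. Summing over the stages proves the regret bound.

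Within a stage, the policy changes only at the end of a phase or a window. There are at most $\sum_\varepsilon(\varepsilon T/W+1)\le2M+J$ windows. With probability at least $1-T^{-3}$, there are $\lesssim L$ phases. A union bound over the stages gives $N(T)\lesssim M+L$ with probability at least $1-1/T$. Since $N(T)\le T$, the bound also holds in expectation. $\blacksquare$

### Proof of Theorem 5.5

Concatenating $L$ independent instances of Lemma B.2, each of length $\lfloor T/L\rfloor$, gives the lower bound $c\sqrt{LT}$. It therefore suffices to prove a lower bound $c\Phi$ when $\Phi=\Phi(L)\ge128\sqrt{LT}$.

*Parameters.* Put $\tau=T/B\le\sqrt T$. From $\Phi\le\tau L$ and $L\le T$, we get $L\ge128^2$, $\tau\ge128$ and $\Phi\ge128L$. From $\Phi^3\le\tau^2TL/M\le\Phi^2T/M$, we get $\Phi\le T/M$. Define
$$
p=\frac{64}\tau,\qquad k=\Big\lfloor\frac L5\Big\rfloor,\qquad \ell=\Big\lfloor\frac\Phi{64L}\Big\rfloor,\qquad w=\ell\Big\lfloor\frac T{16M\ell}\Big\rfloor .
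$$
Then $p\le1/2$, $p\ell\le1$, and $k\ell\le T/(32M)\le w\le T/(16M)$. Also $k\ell\ge c\Phi$, and
$$
\frac{k^2p^2\ell^3}w\le\frac1{50}\cdot\frac{\Phi^3M}{\tau^2TL}\le\frac1{50}. \tag{4}
$$

*An interval with little exploration.* Let $\pi_t(2)$ be the probability of arm 2 under $\pi_t$. Take $\lfloor T/w\rfloor\ge T/(2w)$ disjoint intervals of length $w$. For each such interval $I$, let
$$
\mathcal E_I=\{\pi_t(2)\le p\text{ for all }t\in I\}.
$$
If $\mathcal E_I$ fails, then either an update occurs inside $I$, or $\pi_t(2)>p$ throughout $I$. On $\mathcal M^0$, we have $\mathbb E\sum_t\pi_t(2)\le4B$, so
$$
\sum_I\mathbb P_0(\mathcal E_I^c)\le M+\frac{4B}{pw}.
$$
Some interval $I$ thus satisfies $\mathbb P_0(\mathcal E_I^c)\le2Mw/T+8B/(pT)\le1/4$. Fix this interval.

*The alternative.* Cut $I$ into blocks of length $\ell$, and put $f=k\ell/w\le1$. Independently for each block, let $\eta_b$ equal $+1$ or $-1$ with probability $f/2$ each, and $0$ otherwise. On block $b$, give arm 2 a Bernoulli$((1+\eta_b)/2)$ reward. Everything else is as in $\mathcal M^0$. Let $\mathbb P_1$ be the law of the interaction, averaged over $\eta$.

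*The agent cannot tell the difference.* Generate the actions with independent uniform variables $u_t$, pulling arm 2 when $u_t\le\pi_t(2)$. Given the action, the identity of the mixture component can be generated from private randomness, so it carries no further information.

Let $\mathcal D$ consist of $(u_t)_{t\in I}$ and the rewards of arm 2 at those $t\in I$ with $u_t\le p$, whether or not that arm is pulled. We can simulate the agent from $\mathcal D$, its private randomness and the history before $I$, until the first time in $I$ at which $\pi_t(2)>p$. These data therefore determine whether $\mathcal E_I$ occurs. The private randomness and the earlier history are independent of $\mathcal D$, and they have the same law under $\mathbb P_0$ and $\mathbb P_1$.

Code the revealed rewards as $\xi_t=\pm1$. The likelihood ratio of the part of $\mathcal D$ in block $b$ is
$$
\mathbb E_{\eta_b}\prod_{t\in b:\,u_t\le p}(1+\eta_b\xi_t).
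$$
With $\eta_b'$ an independent copy of $\eta_b$, its second moment under $\mathbb P_0$ is
$$
\mathbb E(1+p\eta_b\eta_b')^\ell\le1+f^2(\cosh(p\ell)-1)\le1+f^2p^2\ell^2 .
$$
The $w/\ell$ blocks are independent. By (4), the $\chi^2$ divergence between the two laws of $\mathcal D$ is at most $e^{1/50}-1$. Their total variation distance is thus below $0.08$, and $\mathbb P_1(\mathcal E_I)\ge0.67$.

*Regret.* Call $\eta$ *typical* if at most $2k$ of its entries are nonzero and at least $k/4$ of them equal $+1$. By Chebyshev's inequality, $\eta$ fails to be typical with probability at most $9/k<0.01$. A typical $\eta$ gives at most $4k+1\le L$ segments.

With probability at least $1/2$, $\eta$ is typical and $\mathcal E_I$ occurs. Every episode in a block with $\eta_b=1$ then has regret at least $(1-p)/4\ge1/8$, so the total regret is at least $k\ell/32$. Hence some fixed typical $\eta$ gives expected regret at least $k\ell/64\ge c\Phi$. $\blacksquare$

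### Proof of Proposition 5.6

*Part 1.* Let $m=\lceil4M/L\rceil$ and $u=\lfloor T/(Lm)\rfloor\ge T/(10M)$. Take $L$ consecutive blocks, each made of $m$ cells of length $u$. Arm 1 pays $1/2$ and arm 2 pays $0$, with one exception. Independently in each block, with probability $1/2$, arm 2 pays $1$ throughout one uniformly chosen cell. We call this a *pulse*. There are at most $2L+1$ segments.

Fix a block. Condition on the earlier blocks and on all the randomness used by the agent and its policies. Consider the run in which this block has no pulse. Suppose a cell has no update between two of its episodes, and let $a$ be the probability of arm 2 in it. In this run, the cell has regret $au/2$.

If the pulse were in this cell, its regret would be at least $(1-a)u/2$. For a prescheduled agent, the policy on entering the cell is the same and cannot change inside it. For a deterministic agent, the two runs coincide on the cell if $a=0$, and the claim is trivial if $a=1$.

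The run without a pulse has probability $1/2$, and each pulse position has probability $1/(2m)$. Every cell, with or without an update, therefore contributes at least $u/(4m)$ to the expectation of
$$
\text{regret}+\frac u{2m}\cdot\text{updates}.
$$
Summing over the $Lm$ cells gives an average regret of at least
$$
\frac{Lu}4-\frac{uM}{2m}\ge\frac{Lu}8\ge\frac{LT}{80M}.
$$

*Part 2.* Alternate the reward vectors $(1,0)$ and $(0,1)$ on $L$ segments, each of length at least $\lfloor T/L\rfloor$. Group them into $\lfloor L/2\rfloor$ disjoint consecutive pairs. A pair with no update inside it has regret at least $\lfloor T/L\rfloor$. $\blacksquare$

### Proof of Corollary 5.7

Let $B=\rho\sqrt T$ and $\tau=T/B$. Using $\min\{x,y\}\le x^{1/4}y^{3/4}$,
$$
\Phi(L)\le(\tau L)^{1/4}(\tau^2TL/M)^{1/4}=\sqrt{LT}\,\rho^{-3/4}(\sqrt T/M)^{1/4}=\rho\sqrt{LT}.
$$
Theorem 5.4 gives the first claim.

For the converse, we may assume $\rho'\le\sqrt T$. The hypothesis of Theorem 5.5 holds with $B=\rho'\sqrt T$. The two terms of $\Phi$ are equal at $L_*=\sqrt{B/M}\ge1$. Applying the theorem with $L=\lceil L_*\rceil\le2L_*$ gives
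$$
cL_*T/B\le\rho'\sqrt{2L_*T}.
$$
Hence $L_*\le C\rho'^4$, so $\rho'\sqrt T/M\le C^2\rho'^8$. This is $\rho'\ge c\rho$. $\blacksquare$

## B Supplementary lemmas

The following results are standard.

**Lemma B.1 (Concentration).** *Let $\iota\ge1$.*

*(a) (Azuma–Hoeffding.) Let $X_1,\dots,X_n$ be martingale differences, where $X_j$ conditionally lies in an interval of deterministic length $c_j$. Then $|\sum_jX_j|\le(\iota\sum_jc_j^2/2)^{1/2}$ with probability at least $1-2e^{-\iota}$.*

*(b) (Multiplicative Chernoff.) Let $X_1,\dots,X_n\in\{0,1\}$ be adapted, with conditional means $q_j$. Each of the inequalities $\sum q_j\le2\sum X_j+2\iota$ and $\sum X_j\le2\sum q_j+\iota$ holds with probability at least $1-e^{-\iota}$.*

*(c) (Hanson–Wright; Rudelson and Vershynin, 2013, Theorem 1.1.) Let $\zeta$ have independent centered coordinates bounded by $2$ in absolute value, and let $\Gamma$ be a fixed matrix with zero diagonal. Then $|\zeta^\top\Gamma\zeta|\le C\iota\|\Gamma\|_{\mathrm F}$ with probability at least $1-2e^{-\iota}$.*

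**Lemma B.2 (Stationary lower bound; Auer et al., 2002, proof of Theorem 5.1).** *For every $n\ge1$, there is a distribution over stationary two-armed Bernoulli bandits under which every agent has expected regret at least $c\sqrt n$ in $n$ episodes.*
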